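\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\C{\mathcal{C}}
\def\K{\mathcal{K}}
\def\bb{\mathbf{b}}
\def\dist{\mathrm{dist}}

\title{Variance Reduction Is Optimal for Non-Convex Finite Sums\\ even with Full Access to the Components and Exponential Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction methods minimize an average of $n$ smooth functions by visiting one function at a time. Those of SVRG-type remember a few vectors between visits, while those of SAGA-type remember $n$. We ask whether any method can save visits by remembering more, or by extracting more than a gradient from each visit. Oracle lower bounds do not answer this question, because they prescribe what a visit returns. We consider methods that see the \emph{entire} component at each visit, compute without restriction, and keep $M$ bits. For $L$-smooth, $\mu$-weakly convex components and initial gap $\Delta$, we prove that finding an $\epsilon$-stationary point takes $\Omega(n+\sqrt{nL\mu}\,\Delta/\epsilon^2)$ visits. The bound holds for every condition number $L/\mu$, and for $M$ exponential in the dimension or nearly linear in the size of the data. A gradient method storing $O(1)$ vectors attains it up to a factor $\log(2L/\mu)$. We also prove the corresponding tight bound for ill-conditioned strongly convex sums. As a consequence, we obtain round lower bounds for distributed optimization that make no assumption on what the machines compute.
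\end{abstract}

\section{Introduction}
We study the finite-sum problem
\begin{align}\label{eqn:P}
\min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
in which every $f_i$ is $L$-smooth and $\mu$-weakly convex. The latter means that $f_i+\frac\mu2\|\cdot\|^2$ is convex, so a large condition number $\kappa=L/\mu$ indicates a nearly convex problem. Given $f(0)-\inf f\le\Delta$, the goal is a point with $\|\nabla f(x)\|\le\epsilon$.

The fastest known methods for~\eqref{eqn:P} descend from SVRG \citep{svrg}, which stores $O(1)$ vectors, or from SAGA \citep{saga}, which stores $n$. For $\kappa\ge n$, \citet{rapgrad} obtained the complexity $\widetilde O(\sqrt{nL\mu}\,\Delta/\epsilon^2)$ with a SAGA-type method. \citet{katalyst} obtained the same complexity with the SVRG-type method Katalyst, so the table of $n$ gradients is not needed to reach this rate.

This leaves open whether memory could be put to better use. A method that has loaded $f_i$ is free to do much more than evaluate a gradient. It can evaluate many gradients, compute Hessians, solve a non-convex subproblem involving $f_i$ to global optimality, or fit a large model of $f_i$ and keep it. When loading a component is the bottleneck, as it is for data on a disk or on remote machines, the relevant cost is the number of such \emph{reads}. Oracle lower bounds say nothing about this cost. Their hard functions are specified by polynomially many numbers, so a method with polynomial memory can copy them in one pass.

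In this paper we show that these possibilities do not help in the worst case. Every method that reads one whole component at a time and keeps $M$ bits between reads needs
\[
\Omega(N_\star)\ \text{reads},\qquad N_\star:=n+\frac{\sqrt{nL\mu}\,\Delta}{\epsilon^2},
\]
as soon as $d\ge\mathrm{poly}(N_\star)\log M$. If we fix $n,L,\mu,\Delta,\epsilon$ and let $d$ grow, the role of memory is therefore as follows.
\begin{itemize}
\item With gradients and $O(d\log d)$ bits, $O(N_\star\log2\kappa)$ reads suffice.
\item With full access and $2^{cd}$ bits, $\Omega(N_\star)$ reads are still necessary.
\item With full access and $2^{Cd}$ bits, one pass suffices.
\end{itemize}
Here $c$ and $C$ depend on the fixed parameters. Thus, for $\kappa\ge n$, Katalyst is optimal up to a logarithm among all methods of subexponential memory. We prove a similar statement for its convex subroutine Katyusha \citep{katyusha}. Table~\ref{tab:1} places the results among earlier ones.

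\begin{table}[t]
\caption{Number of visits to components for finding an $\epsilon$-stationary point of~\eqref{eqn:P}. A factor $\Delta/\epsilon^2$ and an additive $n$ are omitted.}
\label{tab:1}
\centering\small
\begin{tabular}{l|l|l|l}
\toprule
Reference & Bound & Range & Use of a component\\
\midrule
SPIDER \citep{spider} & $O(\sqrt n L)$ & all $\kappa$ & gradients\\
Katalyst \citep{katalyst} & $\widetilde O(n\mu+\sqrt{nL\mu})$ & all $\kappa$ & gradients\\
Theorem~\ref{thm:upper}, from \citet{condat} & $\widetilde O(\sqrt{nL\mu})$ & all $\kappa$ & gradients\\
\midrule
\citet{zhougu} & $\Omega(\min\{\sqrt{nL\mu},L\})$ & all $\kappa$ & gradients, linear span\\
\citet{peng} & $\Omega(\sqrt n L)$ & $\kappa=1$ & gradients\\
Theorem~\ref{thm:main} & $\Omega(\sqrt{nL\mu})$ & all $\kappa$ & \textbf{arbitrary}\\
\bottomrule
\end{tabular}
\end{table}

We close the introduction with the idea of the construction. The classical source of hardness under full access is pointer chasing, where one must follow a path through large tables held by different players. A direct embedding into a smooth function is problematic. Every address starts some path, and a point stitched together from short pieces of unrelated paths may already be stationary. We therefore use tables that contain only \emph{one} valid path. At each address, the components jointly hold a string. On the path this string is a Reed--Solomon codeword that secret-shares the next address, and elsewhere it is random. The objective reacts only to codewords, so it behaves like a single chain. Yet no single component can tell which of its entries matter. Each share is also hidden behind a convex pointer chase of length about $\sqrt{\kappa/n}$, which produces the dependence on the condition number.

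\section{Related Work}
Lower bounds for finite sums have mostly been proved for a specified oracle. \citet{ws} settled the convex case for gradient and proximal oracles. For weakly convex components, \citet{zhougu} proved a bound for linear-span methods that is tight for $\kappa\ge n$, and left the other regime open. \citet{han} gave bounds for proximal oracles. Recently, \citet{peng} proved the bound $\Omega(\sqrt nL\Delta/\epsilon^2)$ for individually smooth components. An oracle that returns the whole function $f_i$ appears in \citet{adjl}, who note that $n$ calls suffice when memory is unlimited.

In distributed optimization, \citet{as} proved multi-round lower bounds under a structural assumption on local computations, and an information-theoretic bound for one round. \citet{patel} treated non-convex problems for zero-respecting algorithms. Unrestricted communication bounds go back to \citet{tl}. They are also known for linear programming \citep{akz}, local search \citep{bdn} and potential games \citep{br}. These works embed discrete communication problems into optimization problems, as we do, but do not address the rates of first-order methods. Memory lower bounds in continuous optimization \citep{ssv,marsden,menart} concern gradient queries or random examples, and memory at most about $d^2$.

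Our proof borrows several ideas. The treatment of a single pointer chase follows \citet{nw}, and \citet{go} studied the problem of detecting one coincidence among many pointer chases. The sharing scheme is that of \citet{shamir}. Comparing a planted and a null distribution one player at a time is in the spirit of \citet{bgmnw}. Splitting a chain between two components is taken from \citet{ws}, and the monotonicity argument for non-convex chains from \citet{carmon}. To our knowledge, the search problem below, its smooth embedding and the resulting bounds are new.

\section{Lower Bounds under Full Access}
We start with the model. We write $[q]=\{1,\dots,q\}$. From now on $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\begin{definition}
A \emph{full-access method with $M$ bits and $N$ reads} draws a random seed and performs $N$ steps. At step $t$ it chooses $i_t\in[n]$ as a function of the seed and of strings $\omega_1,\dots,\omega_{t-1}$. It then computes $\omega_t\in\{0,1\}^M$ as an arbitrary function of the same data and of the entire function $f_{i_t}$. Its output is a function of the seed and $\omega_1,\dots,\omega_N$.
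\end{definition}

An algorithm that keeps $M$ bits between reads is the special case in which $\omega_t$ is the memory content and earlier strings are not consulted. We assume $M\ge2$ throughout.

\subsection{Construction}\label{sec:con}
\paragraph{Tables.} Let $n\ge4$, $P=\lfloor n/2\rfloor$ and $m=\lfloor P/2\rfloor$. Form $P$ disjoint pairs of components, and call each pair a \emph{lane}. Let $T,\ell\ge1$ be integers, and let $q\le Q$ be powers of two with $Q>P$. Elements of $[q]$ are \emph{addresses}; we identify them with distinct elements of the field $\F_Q$.

Let $\C\subset\F_Q^P$ consist of the evaluations of all polynomials of degree less than $m$ at $P$ fixed distinct nonzero points. Two distinct codewords agree in fewer than $P/2$ lanes. Fix a map $\F_Q\to[q]$ whose fibers have equal size. For $c\in\C$, let $\sigma(c)\in[q]$ be the image under this map of the value at $0$ of the polynomial of $c$.

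For each \emph{level} $k\in[T]$ and lane $j\in[P]$ there are $\ell$ \emph{tables}: a function $\pi_{k,j,1}:[q]\to\F_Q$ and permutations $\pi_{k,j,2},\dots,\pi_{k,j,\ell}$ of $\F_Q$. The $T\ell$ tables of lane $j$, in lexicographic order of $(k,r)$, are owned alternately by the two components of that lane. For an address $e$, put
\[
w_k^r(e)=\big(\pi_{k,j,r}\circ\dots\circ\pi_{k,j,1}(e)\big)_{j\in[P]}\in\F_Q^P,\qquad w_k(e)=w_k^\ell(e).
\]
The \emph{path} starts at $u_1=1$ and continues with $u_{k+1}=\sigma(w_k(u_k))$, provided that $w_k(u_k)\in\C$.

Under $\PP_0$ all tables are independent and uniform. Let $\PP_k$ be $\PP_{k-1}$ conditioned on $w_k(u_k)\in\C$. Our hard distribution is $\PP_T$. An outcome is \emph{clean} if, for all $k$ and all $e\ne u_k$, the string $w_k(e)$ agrees with each codeword in at most $3P/4$ lanes.

\paragraph{Vectors.} For $\tau\le0.05$, fix unit vectors $b_a\in\R^p$, $a\in\F_Q$, with $|\langle b_a,b_{a'}\rangle|\le\tau$ for $a\ne a'$. Random sign vectors show that $p=O(\tau^{-2}\log Q)$ is enough. A string $w$ is represented by the unit vector $\bb(w)=P^{-1/2}(b_{w_1},\dots,b_{w_P})$. A permutation is represented by the polytope
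\[
\K_{k,j,r}=P^{-1/2}\,\mathrm{conv}\big(\{0\}\cup\{(b_a,b_{\pi_{k,j,r}(a)}):a\in\F_Q\}\big)\subset\R^{2p}.
\]
We regard $\K_{k,r}=\prod_j\K_{k,j,r}$ as a set of pairs of vectors in $\R^{Pp}$.

\paragraph{Objective.} Fix two smooth non-increasing functions on $[0,\infty)$. The first, $\chi$, equals $1$ on $[0,0.1]$ and $0$ on $[0.2,\infty)$. The second, $\gamma$, takes values in $[0,5]$, has slope $-1$ on $[0.05,4]$, and is constant on $[0,0.01]$ and on $[5,\infty)$. Let $A\ge K\ge100$ and $R\ge10$ be parameters, and set $\tau=1/(A\ell^2)$. For $x,v\in\R^p$ and $y\in\R^{Pp}$ define
\begin{align*}
\theta(x)&=\sum_{e\in[q]}\chi(\|x-b_e\|), &
\Phi_{k,j}(x)&=\frac1{\sqrt P}\sum_{e\in[q]}\chi(\|x-b_e\|)\,b_{\pi_{k,j,1}(e)},\\
\rho(v)&=\chi\big(\sqrt P\|v\|/R\big)\,v, &
\Psi(y,x)&=\sum_{c\in\C}\chi(\|y-\bb(c)\|)\,\gamma(\|x-b_{\sigma(c)}\|).
\end{align*}
In each sum the terms have disjoint supports. Let also $\zeta(x)=\frac12(\|x\|-1)_+^2$.

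Level $k$ has an input $x\in\R^p$, an output $x'\in\R^p$ and inner variables $y=(y_1,\dots,y_\ell)$, where $y_r=(y_{r,j})_{j\in[P]}\in\R^{Pp}$. Its function is $F_k(x,y,x')=g+\sum_{j,r}h_{k,j,r}$, where
\begin{align*}
g&=\frac K2\theta(x)^2+\frac K6\Big(\|y_1\|^2+\|y_\ell\|^2+\frac1\ell\sum_{r=1}^\ell\|y_r\|^2\Big)-\Psi(y_\ell,x')+\zeta(x'),\\
h_{k,j,1}&=-K\langle\Phi_{k,j}(x),\rho(y_{1,j})\rangle,\qquad
h_{k,j,r}=\frac{A\ell}2\dist\big((y_{r-1,j},y_{r,j}),\K_{k,j,r}\big)^2\quad(r\ge2).
\end{align*}
The term $g$ involves no table, and $h_{k,j,r}$ involves only $\pi_{k,j,r}$. Informally, the terms with $r=1$ look up the address near $x$, and the convex terms with $r\ge2$ carry the result to $y_\ell$. If the result is a codeword, $\Psi$ pulls $x'$ to the next address.

The full variable is $z=(x_2,\dots,x_{T+1},(y_{k,r})_{k,r})$, and $x_1=b_{u_1}$ is a constant. We use the norm
\[
\|z\|^2=\|z\|_x^2+\|z\|_y^2,\qquad \|z\|_x^2=\sum_{k\ge2}\|x_k\|^2,\qquad \|z\|_y^2=\frac1\ell\sum_{k,r}\|y_{k,r}\|^2,
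\]
which is the standard Euclidean norm in the coordinates $(x_k,\,y_{k,r}/\sqrt\ell)$. Level $k$ is evaluated at $(x_k,(y_{k,r})_r,x_{k+1})$, and $g_k$ denotes its term $g$. The objective is $F=\sum_kF_k$. It is the average of the components
\begin{align}\label{eqn:fi}
f_i=\sum_{k=1}^T\Big(g_k-\frac{C_0K}R\|y_{k,1}\|^2\Big)+n\sum_{(k,j,r):\ i\text{ owns }\pi_{k,j,r}}\Big(h_{k,j,r}+\mathbb I_{r=1}\frac{C_0K}R\|y_{k,1,j}\|^2\Big),
\end{align}
where $C_0$ is an absolute constant given in Appendix~\ref{app:curv}. Note that $f_i$ is determined by the tables that $i$ owns.

\medskip
We can now state the results. A method \emph{solves} a class of problems if it succeeds on every member with probability at least $2/3$.

\begin{assumption}\label{a1}
Each $f_i:\R^d\to\R$ is $L$-smooth and $\mu$-weakly convex with $0<\mu\le L$, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{theorem}\label{thm:main}
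Let $n\ge4$, $\epsilon^2\le c\mu\Delta$ and $d\ge CN_\star(1+\kappa/n)^2\log(N_\star M)$. Every full-access method with $M$ bits that solves the problem of finding an $\epsilon$-stationary point under Assumption~\ref{a1} makes
\[
N\ge c\Big(n+\frac{\sqrt{nL\mu}\,\Delta}{\epsilon^2}\Big)
\]
reads. The bound holds already for a fixed family of instances, each specified by $O(N_\star^7M\log(N_\star M))$ bits.
\end{theorem}

The convex part of the construction gives a bound for strongly convex problems.

\begin{theorem}\label{thm:sc}
Let $n\ge4$. Consider $L$-smooth, $\lambda$-strongly convex components with $L/\lambda\ge3n$ and $f(0)-\min f\le\Delta$. Let $\epsilon\le c\Delta(n\lambda/L)^2$ and $d\ge(n\Delta/\epsilon)^C\log M$. Every full-access method with $M$ bits that solves the problem of finding $x$ with $f(x)-\min f\le\epsilon$ makes at least $c\sqrt{nL/\lambda}\,\log(\Delta/\epsilon)$ reads.
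\end{theorem}

Katyusha matches Theorem~\ref{thm:sc} up to a constant. The next statement shows that Theorem~\ref{thm:main} is nearly tight, and that its restriction on memory is needed. Part (a) is a short combination of known algorithms.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{a1} holds and $\epsilon^2\le\mu\Delta$. An $\epsilon$-stationary point can be found with probability at least $2/3$ in either of the following ways. The bit counts are for fixed $n,L,\mu,\Delta,\epsilon$ and growing $d$.
\begin{itemize}
\item[(a)] With $O(N_\star\log2\kappa)$ component gradients and $O(1)$ stored vectors, using $O(d\log d)$ bits.
\item[(b)] With $n$ reads and $2^{O(d)}$ bits.
\end{itemize}
\end{theorem}

\noindent{\bf Remark:} The last sentence of Theorem~\ref{thm:main} gives a second reading of the result. For fixed problem parameters, a method that beats the bound needs memory within a logarithmic factor of the size of the whole data set.

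\subsection{Analysis}
We first state the hardness of following the path. In this statement, a read of component $i$ reveals all tables that $i$ owns.

\begin{theorem}[Following the path]\label{thm:path}
Let $m\ell\ge2$, $W=m\ell-1$ and $\Gamma=Tn\ell$. One can choose $q$ and $Q$ with $160Tq\le Q=O(\Gamma^6M)$ so that the following holds for every method with $M$ bits and at most $TW$ reads.
\begin{itemize}
\item[(a)] Under $\PP_T$, it outputs $u_{T+1}$ with probability at most $1/10$.
\item[(b)] If $T=1$, then under $\PP_0$ it outputs a string that agrees with $w_1(u_1)$ in at least $m$ lanes with probability at most $1/10$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:path}. Since $m=\lfloor n/4\rfloor\ge n/7$, we have $W\ge n\ell/14$. We will also use that the polytopes act almost like isometries.

\begin{lemma}\label{lem:iso}
Let $(y,y')$ be at distance $D$ from $\K_{k,r}$. For every address $e$ and every $s\in[0,1]$,
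\[
\Big|\,\|y'-s\,\bb(w_k^r(e))\|-\|y-s\,\bb(w_k^{r-1}(e))\|\,\Big|\le\sqrt2D+3\sqrt\tau .
\]
\end{lemma}
\begin{proof}
The pair $s(\bb(w_k^{r-1}(e)),\bb(w_k^r(e)))$ belongs to $\K_{k,r}$. In lane $j$, the difference of two points of $\K_{k,r}$ has the form $P^{-1/2}\sum_a\beta_a(b_a,b_{\pi(a)})$ with $\|\beta\|_1\le2$, where $\pi=\pi_{k,j,r}$. Since $\pi$ is a permutation, both $\|\sum_a\beta_ab_a\|^2$ and $\|\sum_a\beta_ab_{\pi(a)}\|^2$ are within $4\tau$ of $\|\beta\|_2^2$. Summing over lanes, the two halves of the difference have squared norms within $8\tau$ of each other, hence norms within $3\sqrt\tau$. Replacing $(y,y')$ by its projection onto $\K_{k,r}$ changes the left side by at most $\sqrt2D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check that most instances are clean, and then eliminate the inner variables. Next we show that every approximately stationary point reveals $u_{T+1}$. The last step is to choose the parameters.

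\paragraph{Most instances are clean.} Under $\PP_T$, condition on all permutations and on the entries $\pi_{k,j,1}(u_k)$. The other entries remain independent and uniform, so $w_k(e)$ is uniform on $\F_Q^P$ for $e\ne u_k$. The probability that it agrees with some codeword in more than $3P/4$ lanes is at most
\[
2^PQ^{m-\lfloor3P/4\rfloor-1}\le(16/Q)^{\max\{1,P/4\}}\le16/Q .
\]
A union bound over $k$ and $e$ shows that the instance is clean with probability at least $9/10$.

\paragraph{Eliminating the inner variables.} For $t\in[0,1]$ and $s\in[0,5]$ let
\[
\Theta(t,s)=\min_{v\ge0}\Big\{\frac K2(1-t-v)_+^2-\chi(v)s\Big\}\in[-5,0].
\]
This function is non-increasing in both arguments. It satisfies $\Theta(1,s)=-s$ and, since $K\ge100$, $\Theta(0,s)=0$. Define
\[
\bar F_k(x,x')=\zeta(x')+\Theta\big(\chi(\|x-b_{u_k}\|),\gamma(\|x'-b_{u_{k+1}}\|)\big).
\]
It depends on the tables only through the path. The following two lemmas are proved in Appendices~\ref{app:level} and~\ref{app:curv}.

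\begin{lemma}\label{lem:level}
Let the instance be clean and $\eta=CK(\sqrt{K/A}+1/R)$. For all $x,y,x'$ we have $F_k(x,y,x')\ge\bar F_k(x,x')-\eta$. For all $x,x'$ there is $y$ with $\|y_1\|\le1$ and $F_k(x,y,x')=\bar F_k(x,x')$.
\end{lemma}

\begin{lemma}\label{lem:curv}
There are absolute constants $K\ge100$, $C_1\ge1$ and $C_2$ such that the following holds for all $A\ge K$ and $R\ge C$. Let $\mathcal Z=\{z:\|y_{k,1}\|\le C_1\text{ for all }k\}$.
\begin{itemize}
\item[(a)] If $\|\nabla F(z)\|\le1$, then $z\in\mathcal Z$.
\item[(b)] The function $F+\frac{C_2}2\|\cdot\|_x^2-\frac12\|\cdot\|_y^2$ is convex on $\mathcal Z$.
\item[(c)] Each $f_i$ is $CR$-weakly convex and $C(R+\ell+n\ell/R+An\ell^2\,\mathbb I_{\ell>1})$-smooth.
\end{itemize}
\end{lemma}

Fix this $K$ and put $\epsilon_0=\min\{0.05,\,1/(6+2C_2)\}$. Then fix absolute constants $A$ and $R_0$ so that, for all $R\ge R_0$, Lemma~\ref{lem:curv} applies and $\eta\le\epsilon_0/10$. We have $F(0)=K/2$, and on clean instances $F\ge-(5+\eta)T$. Therefore
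\begin{align}\label{eqn:gap}
F(0)-\inf F\le CT .
\end{align}

\paragraph{Stationary points reveal the path.} Let the instance be clean and $\|\nabla F(z)\|\le\epsilon_0$. We claim that $\|x_k-b_{u_k}\|\le0.1$ for all $k$. Otherwise, let $k\ge2$ be the first index with $v:=\|x_k-b_{u_k}\|>0.1$. Move $x_k$ a distance $\epsilon_0$ towards $b_{u_k}$.

This move does not decrease $\chi(\|x_k-b_{u_k}\|)$, so it does not increase $\bar F_k$ (which is absent if $k=T+1$). By the choice of $k$,
\[
\bar F_{k-1}(x_{k-1},x_k)=\zeta(x_k)-\gamma(\|x_k-b_{u_k}\|).
\]
The function $\zeta$ is convex, non-negative and zero at $b_{u_k}$, so neither of the two terms increases. If $v\le4$, the second term drops by $\epsilon_0$. If $v>4$, convexity shows that the first drops by at least $\frac{\epsilon_0}v\cdot\frac12(v-2)^2\ge\epsilon_0/2$.

Let $z'$ result from this move and from resetting the inner variables of the at most two affected levels as in Lemma~\ref{lem:level}. Then
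\[
F(z')-F(z)\le-\epsilon_0/2+2\eta\le-0.3\,\epsilon_0 .
\]
On the other hand, $z$ and $z'$ lie in $\mathcal Z$ and $\|z'-z\|_x=\epsilon_0$. Lemma~\ref{lem:curv}(b) gives
\[
F(z')-F(z)\ge-\epsilon_0\big(\epsilon_0+\|z'-z\|_y\big)-\frac{C_2}2\epsilon_0^2+\frac12\|z'-z\|_y^2\ge-\frac{3+C_2}2\epsilon_0^2\ge-\frac{\epsilon_0}4 .
\]
This contradiction proves the claim.

In particular, rounding $x_{T+1}$ to the nearest $b_e$ yields $u_{T+1}$. A method that finds $\epsilon_0$-stationary points of clean instances therefore finds $u_{T+1}$ with $\PP_T$-probability at least $\frac9{10}\cdot\frac23$. By Theorem~\ref{thm:path}(a), it makes more than $Tn\ell/14$ reads.

\paragraph{The term $n$.} Let $f_i(x)=\frac L2\|x\|^2$. To one uniformly random component, add $\pm2n\epsilon$ times the first coordinate, with a random sign. The gap is $2\epsilon^2/L\le\Delta$, and the two signs have disjoint sets of $\epsilon$-stationary points. With $N$ reads the success probability is at most $\frac12+\frac N{2n}$. Hence $N\ge n/3$.

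\paragraph{Choice of parameters.} Let $a=\max\{1,\sqrt{n/\kappa}\}$, so that $a\sqrt{n\kappa}=\max\{n,\sqrt{n\kappa}\}$.

\textbf{Case 1:} $\kappa\le n$ and $n\ge8$. Take $\ell=1$ and $R=R_0a$. Then $n/R\le a\kappa$.

\textbf{Case 2:} $\kappa>n$ or $n<8$. Take $\ell=1+\lceil\sqrt{\kappa/n}\rceil$ and $R=R_0$. Then $n\ell^2\le C\kappa$.

In both cases $m\ell\ge2$ and $a\sqrt{n\kappa}\le n\ell\le3a\sqrt{n\kappa}$. By Lemma~\ref{lem:curv}(c), the components are $C_3a$-weakly convex and $C_3a\kappa$-smooth for an absolute constant $C_3$. Replace $f_i(z)$ by $\beta_1\beta_2^2f_i(z/\beta_2)$, where
\[
\beta_1=\frac\mu{C_3a},\qquad\beta_2=\frac\epsilon{\beta_1\epsilon_0}.
\]
The new components are $\mu$-weakly convex and $L$-smooth. The $\epsilon$-stationary points of their average correspond to the $\epsilon_0$-stationary points of $F$. By~\eqref{eqn:gap}, the new gap is at most $C_4aT\epsilon^2/\mu$ for an absolute constant $C_4$. We take $T=\lfloor\mu\Delta/(C_4a\epsilon^2)\rfloor$. If $T\ge1$, then
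\[
N>\frac{Tn\ell}{14}\ge c\,\frac{\mu\Delta}{a\epsilon^2}\,a\sqrt{n\kappa}=c\,\frac{\sqrt{nL\mu}\,\Delta}{\epsilon^2}.
\]
If $T=0$, the hypothesis $\mu\Delta/\epsilon^2\ge C_4$ forces $a>1$. Then $\sqrt{nL\mu}\,\Delta/\epsilon^2<C_4n$, and the bound $N\ge n/3$ suffices.

Finally, $\Gamma=O(N_\star)$. The dimension used is at most $\Gamma p=O(N_\star\ell^4\log Q)$, and additional coordinates can be left unused. The tables occupy at most $\Gamma Q\log_2Q$ bits. This gives the stated dimension and description size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Put $\alpha=3n\lambda/L\le1$ and $\varepsilon=\epsilon/\Delta$. Choose
\[
\ell=\Big\lfloor\frac{\log(1/\varepsilon)}{4\sqrt\alpha}\Big\rfloor\ge2,\qquad\tau=\frac{\varepsilon^2}{64\ell}.
\]
Take $T=1$, draw the tables from $\PP_0$, and write $w^r=w_1^r(u_1)$. With the standard Euclidean norm, let
\[
G(y)=\frac12\|y_1-\bb(w^1)\|^2+\sum_{r=2}^\ell\dist\big((y_{r-1},y_r),\K_{1,r}\big)^2+\frac\alpha2\|y\|^2 .
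\]
The first two parts are sums of convex terms, one for each table. Let $f_i$ be $\frac\alpha2\|y\|^2$ plus $n$ times the terms of the tables that $i$ owns. These terms involve disjoint variables, so $f_i$ is $\alpha$-strongly convex and $3n$-smooth. Also $0\le\min G\le G(0)=1/2$. After multiplying by $\Delta$ and rescaling $y$, the instance belongs to the stated class, and the task is to find $y$ with $G(y)-\min G\le\varepsilon$. Additional coordinates enter only through the quadratic term.

We compare $G$ with the classical scalar chain
\[
H(s)=\frac12\sum_{r=1}^\ell\big((s_r-s_{r-1})^2+\alpha s_r^2\big),\qquad s_0=1 .
\]
Its minimizer is $s_r^*=\cosh(\beta(\ell+\frac12-r))/\cosh(\beta(\ell+\frac12))$, where $2\cosh\beta=2+\alpha$. As $\beta\le\sqrt\alpha$, we have $1\ge s_r^*\ge e^{-\beta\ell}\ge\varepsilon^{1/4}$.

Let $y_r^*=s_r^*\bb(w^r)$. The point $\frac12(s_{r-1}^*+s_r^*)(\bb(w^{r-1}),\bb(w^r))$ lies in $\K_{1,r}$, which gives $G(y^*)\le\min H$. Conversely, Lemma~\ref{lem:iso} with $s=0$ and the triangle inequality give, for every $y$,
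\[
\sqrt{2H(\|y_1\|,\dots,\|y_\ell\|)}\le\sqrt{2G(y)}+3\sqrt{\ell\tau}.
\]
Applying this at the minimizer of $G$, we obtain $G(y^*)-\min G\le8\sqrt{\ell\tau}=\varepsilon$.

By strong convexity and $\varepsilon\le c\alpha^2$, every $\varepsilon$-optimal $y$ satisfies
\[
\|y-y^*\|\le\sqrt{8\varepsilon/\alpha}\le\varepsilon^{1/4}/4\le s_\ell^*/4 .
\]
In at least $3P/4\ge m$ lanes, $\sqrt P\,y_{\ell,j}/s_\ell^*$ is therefore within $1/2$ of $b_{w_j^\ell}$, and rounding recovers $w_j^\ell$. Theorem~\ref{thm:path}(b) gives $N>n\ell/14$. The dimension used is $\ell Pp\le(n/\varepsilon)^C\log M$.
\end{proof}

The proof of Theorem~\ref{thm:upper} is in Appendix~\ref{app:upper}.

\section{Consequences}
\textbf{Distributed optimization.} Suppose that machine $i$ holds $f_i$, has unlimited computing power and storage, and sees all earlier messages. In each round, $b\le n$ adaptively chosen machines send $M$ bits each.

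\begin{corollary}
Let $n\ge4$, $\epsilon^2\le c\mu\Delta$ and $d\ge N_\star^C\log M$. Under Assumption~\ref{a1}, finding an $\epsilon$-stationary point with probability $2/3$ takes
\[
\Omega\Big(\frac nb+\Big(1+\frac{\sqrt n}b\Big)\frac{\sqrt{L\mu}\,\Delta}{\epsilon^2}\Big)\ \text{rounds.}
\]
\end{corollary}
\begin{proof}
A round can be simulated by $b$ reads, which gives $\Omega(N_\star/b)$. For the remaining term, take a hard instance with four components and accuracy $2\epsilon$. Give each component to $\lfloor n/4\rfloor$ machines, and the zero function to the other machines. This multiplies the objective by a factor in $[1/2,1]$. A round can now be simulated by four reads with $nM$ bits each.
\end{proof}

For $\mu=L$ and $b=n$, no amount of local training improves on the $O(L\Delta/\epsilon^2)$ rounds of gradient descent. Likewise, Theorem~\ref{thm:sc} with $n=4$ shows that accelerated gradient descent uses the optimal number of rounds, without the structural assumption of \citet{as}.

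\medskip\noindent
\textbf{Exact gradient oracles.} Theorem~\ref{thm:main} also covers randomized algorithms that receive exact real values and gradients and have unlimited memory. At a given point, the value and gradient of~\eqref{eqn:fi} are determined by one entry of each first table and by the projections onto the polytopes. By Carath\'eodory's theorem, each projection is determined by at most $2p+1$ entries of a permutation. An exact reply can thus be encoded in $O(T\ell p\log Q)$ bits, which is less than $M$ when $M$ is a large power of $N_\star$. The gradient complexity is therefore $\Omega(N_\star)$ for every $\kappa$, including the regime $\kappa<n$ left open by \citet{zhougu}.

\section{Conclusion}
We have determined, up to a factor $\log2\kappa$, how many times the components of a weakly convex finite sum must be read when nothing is assumed about how they are used. The answer is attained by gradient methods that store a few vectors, and it does not change until the memory is exponential in the dimension. The result has two main limits. The dimension of our instances grows polynomially with $N_\star$, and we do not know the best such dependence. The components are also general smooth functions, so structured losses such as those of linear models may admit faster methods.

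\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2017)]{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem[Arjevani and Shamir(2015)]{as} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Arjevani et~al.(2020)]{adjl} Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv:2002.03273, 2020.
\bibitem[Assadi et~al.(2019)]{akz} S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.
\bibitem[Babichenko and Rubinstein(2020)]{br} Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. \emph{FOCS}, 2020.
\bibitem[Babichenko et~al.(2019)]{bdn} Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. \emph{STOC}, 2019.
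\bibitem[Braverman et~al.(2016)]{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem[Carlen et~al.(2006)]{cll} E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis}, 13, 2006.
\bibitem[Carmon et~al.(2020)]{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Chen et~al.(2019)]{katalyst} Z. Chen, Y. Xu, H. Hu, and T. Yang. Katalyst: Boosting convex Katayusha for non-convex problems with a large condition number. \emph{ICML}, 2019. arXiv:1809.06754.
\bibitem[Condat and Richt\'arik(2025)]{condat} L. Condat and P. Richt\'arik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.
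\bibitem[Defazio et~al.(2014)]{saga} A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem[Fang et~al.(2018)]{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Guruswami and Onak(2016)]{go} V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. \emph{Algorithmica}, 76, 2016.
\bibitem[Han et~al.(2024)]{han} Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{JMLR}, 25, 2024.
\bibitem[Johnson and Zhang(2013)]{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Lan and Yang(2019)]{rapgrad} G. Lan and Y. Yang. Accelerated stochastic algorithms for nonconvex finite-sum and multiblock optimization. \emph{SIAM Journal on Optimization}, 29, 2019.
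\bibitem[Li et~al.(2021)]{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
\bibitem[Marsden et~al.(2022)]{marsden} A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem[Menart et~al.(2026)]{menart} M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Nisan and Wigderson(1993)]{nw} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22, 1993.
\bibitem[Patel et~al.(2022)]{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
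\bibitem[Peng et~al.(2026)]{peng} Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Shamir(1979)]{shamir} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 22, 1979.
\bibitem[Sharan et~al.(2019)]{ssv} V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem[Tsitsiklis and Luo(1987)]{tl} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{Journal of Complexity}, 3, 1987.
\bibitem[Woodworth and Srebro(2016)]{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhou and Gu(2019)]{zhougu} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.
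\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:path}}\label{app:path}
Fix the seed, and assume without loss of generality that the method makes exactly $TW$ reads. We view the components as players who write the strings $\omega_t$ on a blackboard.

Let $q$ be the least power of two above $C\Gamma^5M$, and $Q$ the least power of two above $160Tq$. Put $B=\Gamma(M+\log_2Q)$ and $\delta=1/(40\Gamma)$. For large $C$ we have $q\ge B/\delta^3$.

\paragraph{An extended protocol.} Split the reads into $T$ stages of $W$ reads. We insert announcements, which the method ignores. When stage $k$ begins, the blackboard determines $u_k$, and in each lane $j$ the entry $\pi_{k,j,1}(u_k)$ is \emph{pending}. Announcing the value $a$ of a pending entry of $\pi_{k,j,r}$ makes $\pi_{k,j,r+1}(a)$ pending if $r<\ell$, and \emph{finishes} the lane if $r=\ell$. The stage runs as follows.
\begin{enumerate}
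\item The $W$ reads are executed. A player who owns a pending entry announces it immediately before being read.
\item Every unfinished lane is advanced by announcements until its pending entry belongs to $\pi_{k,j,\ell}$. We call this moment the \emph{checkpoint}.
\item The pending entries are announced, which reveals $w_k(u_k)$. If it is not a codeword, the protocol stops.
\end{enumerate}
Ownership alternates, so a read advances at most one lane by one step. Hence at most $m-1$ lanes are finished at the checkpoint. The whole transcript has at most $B$ bits.

\paragraph{Two facts.} The inputs that lead to a given partial transcript $\Pi$ form a product set over the players. Thus, under $\PP_0$ and given $\Pi$, the players' inputs are independent, and a message changes only the conditional law of its author. From the beginning of stage $k$ on, the event defining $\PP_{k-1}$ is determined by $\Pi$. These conditional laws are then the same under $\PP_{k-1}$ and $\PP_0$.

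Call a table entry \emph{fresh} if its conditional law is within $\delta$ of uniform in total variation, and \emph{stale} otherwise. The owner of a pending entry writes nothing until announcing it. This gives the first fact.

\smallskip\noindent
(F1) \emph{The conditional law of an entry does not change while it is pending.}

\smallskip\noindent
(F2) \emph{Let $\pi$ be a table of level $k$ or $k+1$, and let $\Pi$ be the transcript at a stopping time in stage $k$. Under $\PP_{k-1}$, the expected fraction of stale entries of $\pi$ is at most $\delta$.}

\smallskip
To prove (F2), let $\nu$ be the conditional law of $\pi$ and $\nu_a$ that of $\pi(a)$. Write $D(\cdot)$ for the relative entropy with respect to the uniform law. We claim that
\begin{align}\label{eqn:ent}
\sum_aD(\nu_a)\le2D(\nu).
\end{align}
For a first table this follows from subadditivity of entropy. For permutations we use the inequality of \citet{cll}: if $\pi$ is a uniform permutation of a set of size $Q$ and $\varphi_a\ge0$, then
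\[
\E\prod_a\varphi_a(\pi(a))\le\prod_a\Big(\frac1Q\sum_v\varphi_a(v)^2\Big)^{1/2}.
\]
For $\varphi_a=\sqrt{Q\nu_a}$ the right side equals one. The variational formula for relative entropy then gives $D(\nu)\ge\E_\nu\sum_a\log\varphi_a(\pi(a))=\frac12\sum_aD(\nu_a)$, which is~\eqref{eqn:ent}.

By Pinsker's inequality, a stale entry has $D(\nu_a)\ge2\delta^2$, so at most $D(\nu)/\delta^2$ entries are stale. Under $\PP_{k-1}$ the table $\pi$ is uniform, so $\E D(\nu)=I(\pi;\Pi)\le B$. Every table has at least $q\ge B/\delta^3$ entries, and (F2) follows.

\paragraph{Within a stage.} Let $\varepsilon_k$ be the $\PP_{k-1}$-probability that some pending entry is stale when stage $k$ begins. Clearly $\varepsilon_1=0$.

Fix $j$ and $r<\ell$, and consider the moment just before the pending entry of $\pi_{k,j,r}$ is announced. The announcement does not affect which entries of $\pi_{k,j,r+1}$ are stale, because that table has another owner. If the announced entry is fresh, its value is $\delta$-close to uniform. By (F2), the probability that it is fresh and the next pending entry is stale is at most $2\delta$.

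Using (F1) and a union bound, all pending entries at the checkpoint are fresh, except with $\PP_{k-1}$-probability at most
\begin{align}\label{eqn:good}
\varepsilon_k+2P\ell\delta .
\end{align}

This already proves (b). The output is determined at the checkpoint, and agreement in $m$ lanes requires a correct guess in an unfinished lane. This has probability at most $2P\ell\delta+P(\delta+1/Q)\le1/10$.

\paragraph{Conditioning on a codeword.} Let $\Pi$ be the transcript at the checkpoint of stage $k$, and $U$ the set of unfinished lanes. For $j\in U$, let $\nu^j$ be the conditional law of the pending entry.

Define a distribution $\widetilde\PP$ on pairs $(\Pi,c)$ as follows. Draw $\Pi$ from $\PP_{k-1}$. Then draw $c$ uniformly from the $Q^{m-P+|U|}$ codewords that agree with the finished lanes. At most $m-1$ values of the polynomial of $c$ are prescribed, so its value at any other point is uniform. Hence, given $\Pi$, each $c_j$ with $j\in U$ is uniform on $\F_Q$, and $\sigma(c)$ is uniform on $[q]$.

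Under $\PP_{k-1}$, the string $w_k(u_k)$ is uniform, so it is a codeword with probability $Q^{m-P}$. The pending entries have distinct owners and are independent given $\Pi$. Bayes' rule therefore gives the law of $(\Pi,w_k(u_k))$ under $\PP_k$:
\[
\PP_k(\Pi,c)=\widetilde\PP(\Pi,c)\prod_{j\in U}Q\,\nu^j(c_j).
\]
The total variation distance between the two laws is thus $\widetilde\E\,(1-\prod_jQ\nu^j(c_j))_+$. For non-negative numbers, $(1-\prod_js_j)_+\le\sum_j(1-s_j)_+$. Given $\Pi$, the expectation of $(1-Q\nu^j(c_j))_+$ is exactly the distance of $\nu^j$ from uniform. We use these observations when all pending entries are fresh, and the trivial bound $1$ otherwise. With~\eqref{eqn:good}, they give
\begin{align}\label{eqn:tv}
\mathrm{TV}(\PP_k,\widetilde\PP)\le\varepsilon_k+2P\ell\delta+P\delta .
\end{align}

\paragraph{Passing to the next stage.} Let $k<T$. The announcements after the checkpoint are made by owners of the tables $\pi_{k,j,\ell}$. The tables $\pi_{k+1,j,1}$ belong to their partners, so their sets of stale entries are already determined by $\Pi$. Under $\widetilde\PP$, the address $\sigma(c)$ is uniform given $\Pi$. By (F2), it hits one of these sets with probability at most $P\delta$. Together with~\eqref{eqn:tv}, this shows
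\[
\varepsilon_{k+1}\le\varepsilon_k+4P\ell\delta .
\]
For $k=T$, the right side of~\eqref{eqn:tv} is therefore at most $4TP\ell\delta\le1/20$. The output of the method is a function of the last checkpoint transcript. Under $\widetilde\PP$ it equals $\sigma(c)$ with probability at most $1/q$. Under $\PP_T$ it thus equals $u_{T+1}$ with probability at most $1/20+1/q\le1/10$. This proves (a).\qed

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}
Let $e$ be the address with $\chi(\|x-b_e\|)>0$, or any address if there is none. Put $t=\theta(x)$, $w^r=w_k^r(e)$ and $w=w^\ell$. Then $(\Phi_{k,j}(x))_j=t\,\bb(w^1)$. For $v\in\R^{Pp}$ define
\[
\mathcal E(v)=\frac K2\|v-t\,\bb(w)\|^2-\Psi(v,x').
\]

\paragraph{The minimum of $\mathcal E$.} Every codeword $c\ne w$ agrees with $w$ in at most $3P/4$ lanes. This holds by cleanness if $e\ne u_k$, and by the distance of the code if $e=u_k$. Hence $\langle\bb(c),\bb(w)\rangle\le0.8$, and $\bb(c)$ is at distance at least $0.6$ from the ray through $\bb(w)$. If $v$ is within $0.2$ of such a $\bb(c)$, then $\mathcal E(v)\ge0.08K-5>0$. Since $\mathcal E(t\,\bb(w))\le0$, these codewords do not affect the minimum.

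If $e\ne u_k$, then $w\notin\C$, and the minimum is $0=\Theta(0,\cdot)$, attained at $t\,\bb(w)$. If $e=u_k$, then $\sigma(w)=u_{k+1}$. A point at distance $D$ from $\bb(w)$ is at distance at least $(1-t-D)_+$ from $t\,\bb(w)$. Equality holds on the segment between these two points, and values $D>1-t$ bring no gain. In both cases
\[
\zeta(x')+\min\mathcal E=\bar F_k(x,x'),
\]
and the minimum is attained at $s\,\bb(w)$ for some $s\in[0,1]$.

\paragraph{Equality.} Take $y_r=s\,\bb(w^r)$ for all $r$. The terms $h_{k,j,r}$ with $r\ge2$ vanish, and $\rho(y_{1,j})=y_{1,j}$ because $R\ge10$. Thus
\[
F_k=\frac K2(s-t)^2-\Psi(s\,\bb(w),x')+\zeta(x')=\bar F_k(x,x').
\]

\paragraph{Inequality.} Since $\Theta\le0$, it suffices to consider $y$ with $F_k\le\zeta(x')$. Let $D_r$ be the distance of $(y_{r-1},y_r)$ from $\K_{k,r}$. From $\|\rho(v)\|\le\|v\|$ and $\Psi\le5$ we get
\[
\frac K6\|y_1\|^2+\frac{A\ell}2\sum_{r\ge2}D_r^2\le K\|y_1\|+5 .
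\]
Hence $\|y_1\|\le7$ and $\frac{A\ell}2\sum_rD_r^2\le2K$. By Cauchy--Schwarz, $\sum_rD_r\le2\sqrt{K/A}$.

Apply Lemma~\ref{lem:iso} with $s=0$ and with $s=t$. As $r$ varies, each of $\|y_r\|$ and $\|y_r-t\,\bb(w^r)\|$ changes by at most $\sqrt2\sum_rD_r+3\ell\sqrt\tau\le6\sqrt{K/A}$. Moreover, $\|\rho(v)-v\|\le10\sqrt P\|v\|^2/R$, so removing $\rho$ changes $\sum_jh_{k,j,1}$ by at most $10K\|y_1\|^2/R$.

We now drop the non-negative terms with $r\ge2$, remove $\rho$, and replace each $\|y_r\|$ in the quadratic part of $g$ by $\|y_1\|$. For a suitable constant in $\eta$, this gives
\[
F_k-\zeta(x')\ge\frac K2\|y_1-t\,\bb(w^1)\|^2-\Psi(y_\ell,x')-\frac\eta2\ge\mathcal E(y_\ell)-\eta\ge\min\mathcal E-\eta .
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:curv}}\label{app:curv}
In this proof, $C$ depends only on $\chi$ and $\gamma$ until $K$ is fixed. The maps $\theta$, $\Psi$ and $\sqrt P\,\Phi_{k,j}$ are sums of radial bumps, or of products of two radial functions, with disjoint supports. They and their first two derivatives are therefore bounded by $C$. By scaling,
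\[
\|\rho(v)\|\le\min\{\|v\|,R/\sqrt P\},\qquad\|\nabla\rho\|\le C,\qquad\|\nabla^2\rho\|\le C\sqrt P/R .
\]
The second derivative of $h_{k,j,1}$ in a direction $(\dot x,\dot y)$ is thus at most
\begin{align}\label{eqn:hess}
CK\Big(\frac{\|\rho(y_{1,j})\|}{\sqrt P}\|\dot x\|^2+\frac1{\sqrt P}\|\dot x\|\|\dot y_{1,j}\|+\frac1R\|\dot y_{1,j}\|^2\Big)
\end{align}
in absolute value. Half the squared distance to a convex set is convex and $1$-smooth. This applies to $\zeta$ and to the terms with $r\ge2$.

(a) Differentiate $F$ along the ray that scales the inner variables $y$ of level $k$. The terms with $r\ge2$ are convex and minimized at $0$, so they contribute a non-negative amount. With $Y^2=\frac1\ell\sum_r\|y_r\|^2$ and $\|\nabla F(z)\|\le1$, we obtain
\[
\frac K3\big(\|y_1\|^2+\|y_\ell\|^2+Y^2\big)-CK\|y_1\|-C\|y_\ell\|\le Y .
\]
Dividing by $K$ shows that $\|y_1\|$ is at most an absolute constant $C_1\ge1$.

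(b) On $\mathcal Z$, the sum of~\eqref{eqn:hess} over $j$ is at most
\[
CK\big(\|\dot x\|^2+\|\dot x\|\|\dot y_1\|+\|\dot y_1\|^2/R\big)\le CK\|\dot x\|^2+\frac K3\|\dot y_1\|^2
\]
for $R\ge C$. The terms $\frac K2\theta^2$ and $\Psi$ have second derivatives bounded by $CK\|\dot x\|^2$ and $C(\|\dot y_\ell\|^2+\|\dot x'\|^2)$. The quadratic part of $g$ has second derivative
\[
\frac K3\Big(\|\dot y_1\|^2+\|\dot y_\ell\|^2+\frac1\ell\sum_r\|\dot y_r\|^2\Big).
\]
Fix $K\ge100$ so that $K/3$ exceeds the constant for $\Psi$. The first two summands then absorb all negative contributions in $\dot y$, and the third remains. Summing over levels proves (b) with $C_2=CK$.

(c) At every point, \eqref{eqn:hess} is at most $C_0K(\frac RP\|\dot x\|^2+\frac1R\|\dot y_{1,j}\|^2)$ for an absolute constant $C_0$. This is the constant used in~\eqref{eqn:fi}. Since $n\le3P$, the second derivative of $n(h_{k,j,1}+\frac{C_0K}R\|y_{1,j}\|^2)$ lies between
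\[
-CR\|\dot x\|^2\qquad\text{and}\qquad C\Big(R\|\dot x\|^2+\frac nR\|\dot y_{1,j}\|^2\Big).
\]
For $R\ge6C_0$, the quadratic part of $g$ absorbs $-\frac{C_0K}R\|y_1\|^2$, and it also absorbs the curvature of $\Psi$ in $y_\ell$. All remaining negative curvature is in the $x$ variables, and it is at most $CR$.

For smoothness, recall that $\sum_{k,r}\|\dot y_{k,r}\|^2\le\ell\|\dot z\|^2$. The first sum in~\eqref{eqn:fi} contributes $C\ell$. The first tables contribute $C(R+n\ell/R)$. The permutations, which exist only for $\ell>1$, contribute $CAn\ell^2$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
(a) We first recall the argument behind Katalyst. Let $x_0=0$ and $G_s=f+\mu\|\cdot-x_{s-1}\|^2$. The components of $G_s$ are $\mu$-strongly convex and $3L$-smooth. Put $D_s=G_s(x_{s-1})-\min G_s$. With $O((n+\sqrt{n\kappa})\log2\kappa)$ gradients, Katyusha \citep{katyusha} returns $x_s$ with $\E[G_s(x_s)-\min G_s]\le\E D_s/(2\kappa)$. It follows that
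\[
\E[f(x_{s-1})-f(x_s)]\ge\tfrac12\E D_s+\mu\E\|x_s-x_{s-1}\|^2 .
\]
Smoothness gives $\|\nabla f(x_s)\|^2\le12L(G_s(x_s)-\min G_s)+8\mu^2\|x_s-x_{s-1}\|^2$. Hence
\begin{align}\label{eqn:stage}
\E\|\nabla f(x_s)\|^2\le12\mu\,\E[f(x_{s-1})-f(x_s)].
\end{align}
If $\kappa\ge n$, we run $O(\mu\Delta/\epsilon^2)$ stages and return the result of a uniformly random one.

If $\kappa<n$, we run one stage. By~\eqref{eqn:stage}, $\E f(x_1)\le f(0)$ and $\E\|\nabla f(x_1)\|^2\le12\mu\Delta$. From $x_1$ we run PAGE \citep{page} with an exact initial gradient, refresh probability $1/n$ and step size $\beta=1/(3\sqrt{nL\mu})$. This step size is at most $1/(3L)$ and at most $1/(L+\sqrt{2nL\mu})$. For such a step size, Theorem~2.3 of \citet{condat} implies that a uniformly random one $\tilde x$ of the first $S$ iterates satisfies
\[
\E\big[\|\nabla f(\tilde x)\|^2\,\big|\,x_1\big]\le\frac3{\beta S}\Big(f(x_1)-\inf f+\frac{nL\beta^2}2\|\nabla f(x_1)\|^2\Big).
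\]
The expression in parentheses has expectation at most $2\Delta$. So $S=O(\sqrt{nL\mu}\,\Delta/\epsilon^2)$ iterations suffice, and each uses at most three gradients in expectation. In both regimes, Markov's inequality gives success probability $2/3$ within a fixed budget.

It remains to count bits. Both algorithms store $O(1)$ vectors. Each is a linear combination of earlier ones, of full gradients, and of differences $\nabla f_i(x)-\nabla f_i(x')$. The number of steps and the coefficients do not depend on $d$, and $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. The norms of these vectors and the amplification of rounding errors are therefore bounded independently of $d$, so $O(\log d)$ bits per coordinate suffice. Partial sums of a full gradient may be large. Because the total is bounded, they can be kept modulo a fixed large number.

(b) Consider gradient descent from $0$ with step size $1/L$. While $\|\nabla f\|>\epsilon/2$, it decreases $f$ by at least $\epsilon/4$ per unit of distance. The ball of radius $4\Delta/\epsilon$ thus contains an $\epsilon/2$-stationary point. Take an $\epsilon/(4L)$-net of this ball with at most $(1+32L\Delta/\epsilon^2)^d$ points. In one pass, accumulate $\nabla f$ at all net points to accuracy $\epsilon/8$, again with modular arithmetic. Some net point has gradient norm at most $3\epsilon/4$, so the point with the smallest estimate is $\epsilon$-stationary.\qed

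\end{document}
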